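# Measuring Quantum Entropy at Every Integral Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi entropy $S_\alpha(\rho)$ of a $d$-dimensional quantum state moves from the purity to the largest eigenvalue as the order $\alpha$ grows. For each fixed integer $\alpha\ge2$, Acharya, Issa, Shende and Wagner showed that estimating it to $\pm\varepsilon$ takes $\Theta(d^{1-1/\alpha}/\varepsilon^2+d^{2-2/\alpha}/\varepsilon^{2/\alpha})$ copies, with constants that depend on $\alpha$.

We determine the copy complexity up to universal constants, simultaneously in $d$, $\varepsilon$ and the integer $\alpha$. The known formula holds uniformly for $\alpha\le\log d$. Beyond that point its second term must be replaced by $d^2\min\{\alpha/\log d,1/\varepsilon\}^2$.

For growing orders we also find the leading constant, except where the two terms are comparable. At fixed accuracy there is a sharp threshold at $d^2/(e^{2\varepsilon}d^{1/\alpha}-1)^2$ copies.

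## 1 Introduction

The entanglement of a pure bipartite state is reflected in the spectrum of its reduced state $\rho$, and is commonly summarized by the Rényi entropies
$$S_\alpha(\rho)=\frac1{1-\alpha}\log\operatorname{tr}\rho^\alpha .$$
Integral orders are especially convenient, because $\operatorname{tr}\rho^\alpha$ is the expectation of a cyclic shift of $\alpha$ copies. Higher orders isolate the top of the spectrum. We ask how the number of copies needed to estimate $S_\alpha(\rho)$ depends on the order.

Let $C(S_\alpha,d,\varepsilon)$ be the number of copies needed for accuracy $\pm\varepsilon$ with probability $2/3$. Theorem 1 of Acharya, Issa, Shende and Wagner [AISW17] states that, for an integer $\alpha\ge2$,
$$C(S_\alpha,d,\varepsilon)=\Theta_\alpha\!\left(\frac{d^{1-1/\alpha}}{\varepsilon^2}+\frac{d^{2-2/\alpha}}{\varepsilon^{2/\alpha}}\right).\tag{1}$$
Their variance bound carries a factor $(\alpha!)^2$, so (1) says little once $\alpha$ grows with $d$. We remove the dependence of the constants on $\alpha$, and for growing $\alpha$ we compute the constant itself.

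### 1.1 Quantum-Free Formulation

The problem has a classical equivalent [AISW17]. A word of length $n$ is drawn i.i.d. from an unknown distribution on $d$ letters, and only its Robinson–Schensted–Knuth shape $\lambda$ is revealed. The task is to estimate the Rényi entropy of the distribution. All our results apply to this problem too.

### 1.2 Organization

The rest of this section gives the results, the techniques and the related work. Sections 2 and 3 set up the problem. Section 4 proves the uniform bounds, and Section 5 finds the leading constants. Four lemmas are proved in the appendices.

### 1.3 Our Results

Logarithms are natural. Throughout, $d\ge2$ and $0<\varepsilon\le1/4$, and $\alpha\ge2$ is an integer unless stated otherwise. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**All integral orders.**

**Theorem 1.** *For all $d$, $\alpha$ and $\varepsilon$,*
$$C(S_\alpha,d,\varepsilon)\asymp\frac{d^{1-1/\alpha}}{\varepsilon^2}+\begin{cases}d^{2-2/\alpha}/\varepsilon^{2/\alpha},&\alpha\le\log d,\\[2pt] d^2\alpha^2/\log^2d,&\log d<\alpha\le(\log d)/\varepsilon,\\[2pt] d^2/\varepsilon^2,&\alpha>(\log d)/\varepsilon.\end{cases}$$

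Thus (1) needs no factor depending on $\alpha$ up to order $\log d$. For larger orders it can be wrong by a power of $d$. At $\varepsilon=d^{-1/2}$ and $\alpha\asymp\sqrt d\log d$, the expression in (1) has order $d^2$, while the complexity has order $d^3$.

**Growing orders.** Define
$$A=\frac{d^{1-1/\alpha}}{\varepsilon^2},\qquad\theta=\Big(1+d\big(e^{2(\alpha-1)\varepsilon}-1\big)\Big)^{1/\alpha}-1,\qquad B=\frac{d^2}{\theta^2}.$$
Roughly, raising one eigenvalue of the maximally mixed state to $(1+\theta)/d$ lowers the entropy by $2\varepsilon$. The bound in Theorem 1 has the order of $A+B$ (Lemma 2). Write $C(S_\alpha,d,\varepsilon,\delta)$ for the complexity at failure probability $\delta$, and $\Phi$ for the standard normal distribution function.

**Theorem 2.** *Fix $\delta\in(0,1/2)$ and let $z=\Phi^{-1}(1-\delta/2)$. Let $d\to\infty$ and $\alpha\to\infty$ at any relative rate, and let $\varepsilon$ vary arbitrarily.*

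*(a) If $A/B\to0$, then $C(S_\alpha,d,\varepsilon,\delta)=(1+o(1))\,B$.*

*(b) If $B/A\to0$, then $C(S_\alpha,d,\varepsilon,\delta)=(1+o(1))\,z^2A$.*

Case (a) applies exactly when $\varepsilon\sqrt d\max\{1,\alpha/\log d\}\to\infty$. Its answer does not depend on $\delta$, so $B$ is a sharp threshold. At fixed accuracy the threshold simplifies, and it extends to many real orders.

**Corollary 1.** *Fix $\varepsilon\in(0,1/4)$ and $\delta\in(0,1/2)$, and let $d\to\infty$. Suppose that $\alpha\to\infty$ through integers, or that $\alpha$ is real and $\alpha/\sqrt{\log d}\to\infty$. Then*
$$C(S_\alpha,d,\varepsilon,\delta)=(1+o(1))\,\frac{d^2}{(e^{2\varepsilon}d^{1/\alpha}-1)^2}.$$

For example, the threshold is $e^{-4\varepsilon}d^{2-2/\alpha}$ when $\alpha=o(\log d)$. It is $d^2/(e^{2\varepsilon+1/c}-1)^2$ when $\alpha\sim c\log d$.

We do not determine the leading constant when $A\asymp B$. Non-integral orders are treated only in Corollary 1.

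### 1.4 Our Techniques

The upper bounds rest on a new variance bound for the unbiased estimator of $\operatorname{tr}\rho^\alpha$ (Lemma 4). In each term of the variance we single out the largest eigenvalue and split the others into heavy and light ones. The light eigenvalues sum to a geometric series and the heavy ones to an exponential series. The outcome is that, apart from the classical sampling error, the noise is that of one spurious eigenvalue about $1/\sqrt n$ above the bulk.

For Theorem 2(a) this is not enough, since the noise can far exceed the mean. We measure the noise level with a moment of lower order and use it to shift the estimate.

The converses use a few eigenvalues lying less than $1/\sqrt n$ above $1/d$. For such states the observation converges to a Gaussian shift experiment whose coordinates are the power sums of the excesses. Many small excesses can then imitate one large excess.

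### 1.5 Related Work

**Classical distributions.** Fixed orders were studied by Acharya, Orlitsky, Suresh and Tyagi [AOST17]. Adibi and Krysta [AK26a, AK26b] obtained bounds uniform in the order at fixed accuracy. For integers $\alpha\le\log d$ the classical complexity is $\Theta_\varepsilon(\alpha d^{1-1/\alpha})$. By Theorem 1, the factor $\alpha$ has no quantum counterpart in this range.

**Quantum states.** The von Neumann entropy was settled by Chen, Gao and Wang [CGW26] together with the lower bound of [Wan26a]; see also [FOW26]. Fixed non-integral orders were settled up to logarithmic factors in [CW26, Wan26a]. For integral orders, [CW26] lists (1) as the known bound.

Wang [Wan26b] studies the min-entropy. The last line of Theorem 1 is the range in which $S_\alpha$ is within $O(\varepsilon)$ of the min-entropy, and our contribution concerns the orders below it.

**Methods.** The unbiased estimator and the one-spike hard instance are from [AISW17]. The first step of our variance proof follows the quantum U-statistic calculation of [GB10, CGW26]. Aiming at a one-sided interval and then shifting the output by $\varepsilon$ also appears in [AK26b].

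The $\chi^2$ method for Schur–Weyl distributions is due to O'Donnell and Wright [OW15]. Our Gaussian limit is a shifted form of Kerov's central limit theorem [IO02, Mél10], proved by Hora's moment method [Hor98]. Its extension to likelihood ratios follows the idea of small subgraph conditioning [Jan95]. It parallels the limit found for spiked covariance matrices in [OMH13].

## 2 Quantum Measurements and Property Estimation

An estimator applies an arbitrary measurement to $\rho^{\otimes n}$ and outputs a number $\hat S$. The copy complexity $C(S_\alpha,d,\varepsilon,\delta)$ is the least $n$ for which some estimator satisfies $\Pr(|\hat S-S_\alpha(\rho)|>\varepsilon)\le\delta$ for all $d$-dimensional $\rho$. We omit $\delta$ when it equals $1/3$.

*Weak Schur sampling* measures the isotypic projectors $\Pi_\lambda$, $\lambda\vdash n$, of the symmetric group acting on $(\mathbb C^d)^{\otimes n}$. If $\rho$ has eigenvalues $p_1\ge\dots\ge p_d$, the outcome has the distribution $SW_\rho(\lambda)=\dim(\lambda)s_\lambda(p)$, where $s_\lambda$ is the Schur polynomial.

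**Lemma 1** (see [AISW17, Section 2.3]). *Any estimator of a function of the spectrum can be replaced by a randomized function of $\lambda$, without increasing its worst-case failure probability.*

## 3 Preliminaries

### 3.1 Power Sums

Let $M_k=\sum_ip_i^k$ and $D=d^{1-1/\alpha}\ge\sqrt d$. Since $p_1\le M_\alpha^{1/\alpha}$ and $M_\alpha^{1/\alpha}\ge1/D$,
$$p_1^{\alpha-1}\le DM_\alpha,\qquad M_{2\alpha-1}\le DM_\alpha^2.\tag2$$
Both $S_\alpha$ and $\|p\|_\alpha$ are non-increasing in $\alpha$, and $S_\alpha\le\log d$. Hence, for real $1<\alpha\le\beta$,
$$0\le S_\alpha-S_\beta\le\frac{\beta-\alpha}{\beta(\alpha-1)}\log d.\tag3$$

Let $P_\pi$ be the operator that permutes the copies according to $\pi$. Let $\hat M_k$ be the average of $P_c$ over all $k$-cycles $c$ on $n$ points. It is central in the group algebra, so it is a function of $\lambda$, namely a normalized character. Its expectation is $M_k$.

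### 3.2 The Parameters

We use the abbreviations
$$Q=e^{2(\alpha-1)\varepsilon},\qquad x=d(Q-1)=(1+\theta)^\alpha-1,\qquad\Lambda=\log(1+x),\qquad\mu=\min\{\alpha\varepsilon,1\}.$$
From $Q-1\ge\alpha\varepsilon$ and $Q\le1+x\le dQ$ we obtain
$$x\ge d\alpha\varepsilon,\qquad\alpha\varepsilon\le\Lambda\le\log d+2\alpha\varepsilon,\qquad\varepsilon\le\Lambda/\alpha\le\theta\le e^{2\varepsilon}d^{1/\alpha}-1.\tag4$$

**Lemma 2.** *If $B\ge A$, then $\Lambda\ge\frac14\log d$. In all cases, the right side of Theorem 1 is $\asymp A+B$.*

The proof is in Appendix A.

### 3.3 Proving Lower Bounds on Copy Complexity

**Lemma 3.** *Let $\rho_0,\dots,\rho_J$ be states whose entropies decrease by more than $2\varepsilon$ at each step. Suppose that $d_{TV}(SW_{\rho_j},SW_{\rho_{j+1}})\le T$ for all $j$. Then every estimator fails on some $\rho_j$ with probability at least $(1-T)J/(J+1)$.*

*Proof.* By Lemma 1, let $\hat S$ be a randomized function of $\lambda$. Let $m_j$ be the midpoint of the entropies of $\rho_j$ and $\rho_{j+1}$. Then $\Pr_j(\hat S\le m_j)+\Pr_{j+1}(\hat S>m_j)\ge1-T$. Both events are failures, and the two events attached to any one state are disjoint. Sum over $j$. ∎

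Copies of a mixture $(1-q)\sigma+q\sigma'$ can be prepared by tossing coins. So the Schur–Weyl distributions for two values of $q$ are no farther apart than the corresponding distributions $\mathrm{Bin}(n,q)$.

## 4 Measuring $S_\alpha(\rho)$ for Integral $\alpha$

### 4.1 Achievability

**Algorithm 1** ([AISW17]). Run weak Schur sampling and output $\frac1{1-\alpha}\log\hat M_\alpha$. Output $0$ if $\hat M_\alpha\le0$.

**Lemma 4.** *Let $2\le k\le\alpha<n$ be integers, and let $0<\gamma\le1/2$ and $t>0$. Put*
$$N=n-\alpha,\qquad u=\Big(\frac{M_k}d\Big)^{1/k},\qquad\kappa=\frac{d^2(1+e\alpha t/d)}{(1-\gamma)^2t^2N}.$$
*If $\kappa<1$, then*
$$\operatorname{Var}(\hat M_\alpha)\le\frac{F\alpha^2}N\Big(M_{2\alpha-1}+\big(u(1+t)\big)^{2\alpha-2}\Big),\qquad F=\frac1{1-\kappa}\exp\Big(\frac{9\kappa\alpha^2}{(1-\kappa)\gamma^2k^2}\Big).$$

Always $u\ge1/d$. When $k=\alpha$ we have $u^{2\alpha-2}=M_\alpha^2/(du)^2\le M_\alpha^2$, and therefore
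$$\frac{\operatorname{Var}(\hat M_\alpha)}{M_\alpha^2}\le\frac{F\alpha^2}N\Big(\frac{M_{2\alpha-1}}{M_\alpha^2}+(1+t)^{2\alpha-2}\Big).\tag5$$
We will also use the following consequence of convexity, valid for $s>0$:
$$\alpha(1+s/2)^{\alpha-1}\le\frac2s\big((1+s)^\alpha-1\big).\tag6$$

#### 4.1.1 Proof of the upper bound in Theorem 1 using Lemma 4

Let $s=(1+d\mu)^{1/\alpha}-1$ and $B_0=d^2/s^2$. The function $\alpha((1+d)^{1/\alpha}-1)$ decreases in $\alpha$, so $\alpha s\le2\sqrt d$. Hence $B_0\ge\alpha^2d/4\ge\alpha$.

Take $n\ge K(A+B_0)$ for a large universal constant $K$, so that $N\ge n/2$. Apply (5) with $t=s/2$ and $\gamma=1/2$. Here $e\alpha t/d\le2$, so $\kappa\le96/K$ and $F\lesssim1$. By (2) and (6),
$$\frac{\operatorname{Var}(\hat M_\alpha)}{M_\alpha^2}\lesssim\frac{\alpha^2D+\mu^2B_0}n\lesssim\frac{\mu^2}K.$$
The last step uses $\alpha^2D=\mu^2A$ when $\mu<1$, and $\alpha^2D\le4B_0$ when $\mu=1$.

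By Chebyshev's inequality, $|\hat M_\alpha/M_\alpha-1|\le\mu/4$ with probability at least $2/3$. On this event the error of Algorithm 1 is at most $\mu/(2(\alpha-1))\le\varepsilon$.

Suppose first that $\alpha\varepsilon\le3\log d$. It remains to show $B_0\lesssim B$, that is, $\theta\lesssim s$.

- If $\alpha\varepsilon\le1$, then $x\le7d\mu$, and concavity gives $\theta\le7s$.
- If $\alpha\varepsilon>1$, then $s\ge d^{1/\alpha}-1\ge(\log d)/\alpha\ge\varepsilon/3$. By (4), $\theta\le e^{2\varepsilon}(1+s)-1\lesssim s$.

Now suppose that $\alpha\varepsilon>3\log d$. Let $\alpha'=\lceil2(\log d)/\varepsilon\rceil+1$, so that $\alpha'\varepsilon\le3\log d$. By (3), it suffices to estimate $S_{\alpha'}$ to $\pm\varepsilon/2$. By the first case and (4), this takes $O(d^2/\varepsilon^2)$ copies, as the last line of Theorem 1 requires. ∎

#### 4.1.2 Proof of Lemma 4

**Step 1: expansion by overlaps.** Let $\Gamma_r$ be the sum of $P_c$ over the $(r-1)!$ full cycles on $r$ points, with $\Gamma_1=I$. Put $\Psi=\Gamma_\alpha/(\alpha-1)!$. Then $\hat M_\alpha$ is the average of $\Psi_S$ over all $\alpha$-subsets $S$ of the copies.

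Let $\Psi_r$ be the result of tracing out all but $r$ factors of $\Psi$ against $\rho$. Write $h_j$ for the complete homogeneous symmetric polynomial of degree $j$, and $\rho_a$ for $\rho$ acting on factor $a$. As in [CGW26, Lemma 4.2],
$$\Psi_r=\frac{(\alpha-r)!}{(\alpha-1)!}\,h_{\alpha-r}(\rho_1,\dots,\rho_r)\,\Gamma_r.\tag7$$
Indeed, an $\alpha$-cycle arises uniquely by inserting the other points into the $r$ gaps of an $r$-cycle. Each vector of gap sizes $(a_1,\dots,a_r)$ occurs in $(\alpha-r)!$ ways, and contributes $\rho^{a_1}\otimes\dots\otimes\rho^{a_r}$.

If $|S\cap S'|=r$, then $\mathbb E[\Psi_S\Psi_{S'}]=\operatorname{tr}(\rho^{\otimes r}\Psi_r^2)$. Two independent random $\alpha$-subsets have overlap $r$ with probability
$$\binom\alpha r\binom{n-\alpha}{\alpha-r}\Big/\binom n\alpha\le\frac1{r!N^r}\Big(\frac{\alpha!}{(\alpha-r)!}\Big)^2.$$
Disjoint pairs contribute at most $M_\alpha^2$ to the second moment.

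Work in an eigenbasis of $\rho$. The diagonal entry of $\Gamma_r^2$ at a word counts the pairs of cycles whose product fixes the word. It is therefore at most $(r-1)!$ times the size of the stabilizer of the word. The orbit size times the stabilizer size is $r!$, so
$$\operatorname{Var}(\hat M_\alpha)\le\alpha^2\sum_{r=1}^\alpha\frac{(r-1)!}{N^r}\sum_{|m|=r}p^m\,h_{\alpha-r}(p_m)^2.\tag8$$
Here $m$ ranges over multisets of indices, $p_m$ is the corresponding list of eigenvalues, and $p^m$ is their product.

**Step 2: bounding one term.** Put
$$w=u(1+t),\qquad b=u(1+\gamma t),\qquad g=w-b.$$
Call an eigenvalue *heavy* if it exceeds $b$, and *light* otherwise. Remove from $m$ one copy of its smallest index $i$. Suppose that $j$ heavy and $l$ light entries remain, so that $r=1+j+l$. Let $w_i=\max\{p_i,w\}$.

For any $V\ge w_i$, increase the removed entry and the heavy entries to $V$, and the light entries to $b$. This gives
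$$h_{\alpha-r}(p_m)\le\sum_{a=0}^{\alpha-r}\binom{\alpha-r-a+j}jV^{\alpha-r-a}\,h_a(\underbrace{b,\dots,b}_l)\le\frac{\alpha^j}{j!}\cdot\frac{V^{\alpha-1-j}}{(V-b)^l}.$$
We take either $V=w_i$ or $V=w_i(1+l/\alpha)$. In the second case $V^{\alpha-1}\le e^lw_i^{\alpha-1}$ and $V-b\ge wl/\alpha$. Hence
$$h_{\alpha-r}(p_m)\le w_i^{\alpha-1}\,\frac{(\alpha/w)^j}{j!}\,G_l^{\,l},\qquad G_l=\min\Big\{\frac1g,\frac{e\alpha}{wl}\Big\},\tag9$$
with $G_0=1/g$.

**Step 3: summation.** Let $H$ be the total mass of the heavy eigenvalues. The products over heavy multisets of size $j$ sum to at most $H^j$.

The products over light multisets of size $l$ sum to $h_l$ of the light eigenvalues. Their $a$-th power sum is at most $b^{a-1}$. Expanding $h_l$ in power sums bounds it by
$$\frac1{l!}\sum_{\pi\in\mathfrak S_l}b^{\,l-\#\mathrm{cycles}(\pi)}=\frac1{l!}\prod_{a=0}^{l-1}(1+ab)\le\frac{(1+lb)^l}{l!}.$$
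Since $b\le w$ and $g\ge(1-\gamma)t/d$,
$$G_l^2(1+lb)\le\frac1{g^2}+\frac{e\alpha}g\le N\kappa.$$
Set $R=\alpha^2H/(Nw^2)$. Substituting (9) into (8) gives
$$\operatorname{Var}(\hat M_\alpha)\le\frac{\alpha^2}N\sum_ip_iw_i^{2\alpha-2}\sum_{j,l\ge0}\binom{j+l}j\frac{R^j\kappa^l}{j!}\le\frac{\alpha^2}N\big(M_{2\alpha-1}+w^{2\alpha-2}\big)\frac{e^{R/(1-\kappa)}}{1-\kappa}.$$

It remains to bound $R$. We have $H\le M_k/b^{k-1}=du(1+\gamma t)^{1-k}$. With $\tau=t/(1+t)$, we have $1+\gamma t\ge e^{\gamma\tau/2}$. Using also $k-1\ge k/2$ and $u\ge1/d$,
$$R\le\frac{d^2}{Nt^2}(\alpha\tau)^2e^{-\gamma k\tau/4}\le\kappa\Big(\frac{8\alpha}{e\gamma k}\Big)^2\le\frac{9\kappa\alpha^2}{\gamma^2k^2}.\qquad∎$$

### 4.2 Converse

At least one copy is always needed, since $\log d>2\varepsilon$. By Lemma 2, it suffices to prove the bound $\Omega(A)$ in general, and the bound $\Omega(B)$ when $B\ge A$.

**The term $A$.** Consider the mixture with weight $1-q$ on $I/d$ and weight $q$ on a fixed pure state. Let $f(q)$ be the $\ell_\alpha$ norm of its spectrum, so that its entropy is $-\frac\alpha{\alpha-1}\log f(q)$. The function $f$ is convex, $f(0)=1/D$, and $q\le f(q)\le q+1/D$.

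Put $q_0=\min\{2/D,3/4\}$ and $q_1=(1+120\varepsilon)q_0$. If $q_1>1$, then $\varepsilon>1/360$ and $D<62$, so $A\lesssim1$ and we are done.

Otherwise, $D\ge\sqrt2$ gives $(f(q_0)-f(0))/q_0\ge1-1/(Dq_0)\ge1/20$. Also $f(q_0)\le2q_0$. By convexity,
$$f(q_1)\ge f(q_0)+6\varepsilon q_0\ge(1+3\varepsilon)f(q_0)>e^{2\varepsilon}f(q_0).$$
So the two entropies differ by more than $2\varepsilon$. The KL divergence between the two binomial distributions is at most $n(q_1-q_0)^2/(q_0(1-q_0))\lesssim n/A$. Pinsker's inequality and Lemma 3 give $n\gtrsim A$.

**The term $B$.** For a list $y=(y_1,\dots,y_K)$ with entries in $[0,1)$, write $|y|=\sum_iy_i$. When $K\le d$ and $|y|\le\sqrt n$, define the state
$$\rho_y=\Big(1-\frac{|y|}{\sqrt n}\Big)\frac Id+\frac1{\sqrt n}\operatorname{diag}(y_1,\dots,y_K,0,\dots,0).$$
Let $L_y=SW_{\rho_y}/SW_{I/d}$, and let $\mathbb E_0$ denote expectation under $SW_{I/d}$. The next lemma is proved in Appendix B.

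**Lemma 5.** *Provided that every factor is positive,*
$$\mathbb E_0L_y^2\le e^{-|y|^2}\prod_{i,j=1}^K\Big(1-\frac{d\,y_iy_j}{d-K+1}\Big)^{-1}.$$

Take the one-element list $y=(1/2)$. The $\chi^2$ distance from $SW_{I/d}$ is at most $\frac43e^{-1/4}-1<0.04$, so the total variation distance is below $0.1$.

Let $T=(d-1)/(2\sqrt n)$ and $\psi(T)=(1+T)^\alpha-1-\alpha T$. The largest eigenvalue of $\rho_y$ is $(1+T)/d$. Bernoulli's inequality for the other eigenvalues gives $d^\alpha M_\alpha(\rho_y)\ge d+\psi(T)$. Since $dQ=d+x$, the entropy of $\rho_y$ is below $\log d-2\varepsilon$ as soon as $\psi(T)>x$.

Suppose that $B\ge A$. Then $\alpha\theta\ge\Lambda>1/6$ by Lemma 2, and so $\psi(\theta)\ge(\alpha\theta)^2/4>\alpha\theta/24$. It follows that
$$x=\psi(\theta)+\alpha\theta<25\psi(\theta)\le\psi(5\theta).$$
If $1\le n\le B/400$, then $T\ge5\theta$, and Lemma 3 gives failure probability above $0.45$. This completes the proof of Theorem 1. ∎

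## 5 Growing $\alpha$

In this section $d,\alpha\to\infty$. We fix a small $\gamma>0$, which tends to $0$ at the end of each argument. Asymptotic notation may depend on $\gamma$ and $\delta$, but is uniform in $\rho$. We write $o_P(1)$ for a term that tends to $0$ in probability. Put
$$\omega=\frac{\alpha\theta}{1+\theta}=\alpha(1-e^{-\Lambda/\alpha}),\qquad\text{so that}\qquad\tfrac12\min\{\alpha,\Lambda\}\le\omega\le\Lambda.$$

In case (a), Lemma 2 gives $\Lambda\to\infty$. Hence $x\to\infty$ and $\omega\to\infty$.

In case (b), we have $\alpha\varepsilon\to0$. Indeed, (4) gives $\theta\lesssim\varepsilon+d^{1/\alpha}(\log d)/\alpha$, and so
$$\frac AB\lesssim\frac1d+\frac{\log^2d}{D(\alpha\varepsilon)^2}.$$

### 5.1 Achievability

#### 5.1.1 Case (a)

By passing to subsequences, we may assume that $\alpha\varepsilon=O(\log d)$ or that $\alpha\varepsilon/\log d\to\infty$.

**Orders with $\alpha\varepsilon=O(\log d)$.** Here $\Lambda=O(\log d)$. Choose a constant $c\in(0,1)$ such that $k=\lceil c\alpha\rceil$ satisfies $(1+\theta)^{2k}=e^{2k\Lambda/\alpha}\le d$ for large $d$.

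**Algorithm 2.** Run weak Schur sampling once and compute
$$\tilde M=\Big(1+\frac\mu4\Big)\hat M_\alpha+\frac x2\Big(\frac{|\hat M_k|}d\Big)^{\alpha/k}.$$
Output $\varepsilon+\frac1{1-\alpha}\log\tilde M$, or $0$ if $\tilde M\le0$.

The output is accurate whenever $M_\alpha\le\tilde M\le QM_\alpha$. We show that this holds with probability tending to $1$ when $n=\lceil B/(1-4\gamma)^2\rceil$.

First, $\alpha\theta=\omega(1+\theta)=O(d^{1/\alpha}\log d)=d^{o(1)}$. Therefore $\alpha^2d/n\le(\alpha\theta)^2/d\to0$, and $N/n\to1$. Since also $A=o(n)$, we get $\alpha^2D/n=o(\mu^2)$.

Take $t=(1-2\gamma)\theta$ in Lemma 4. Then
$$\kappa\to\Big(\frac{1-4\gamma}{(1-2\gamma)(1-\gamma)}\Big)^2<1.$$
Replacing the order $\alpha$ by $k$ only decreases $\kappa$. So $F=O(1)$ in both applications below.

Applying (5) and (2) at order $k$ gives $\operatorname{Var}(\hat M_k)/M_k^2=O(\alpha^2d/n)\to0$. Let $u=(M_k/d)^{1/k}$ and $\nu=xu^\alpha$. Since $\alpha/k\le1/c$, the second summand of $\tilde M$ equals $(1+o_P(1))\nu/2$. The power mean inequality gives $u^\alpha\le M_\alpha/d$, so $\nu\le(Q-1)M_\alpha$.

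Next apply Lemma 4 at order $\alpha$ with this $k$. The standard deviation of $\hat M_\alpha$ is at most $o(\mu M_\alpha)$ plus a constant times
$$\frac{\alpha\,(u(1+t))^{\alpha-1}}{\sqrt n}\le u^\alpha\alpha\theta(1+t)^{\alpha-1}=u^\alpha(1+x)\,\omega\Big(1-\frac{2\gamma\omega}\alpha\Big)^{\alpha-1}\le u^\alpha(1+x)\,\omega e^{-\gamma\omega}=o(\nu).$$
The first step uses $1/u\le d$ and $d/\sqrt n\le\theta$. We conclude that
$$\tilde M=M_\alpha+(1+o_P(1))\Big(\frac{\mu M_\alpha}4+\frac\nu2\Big).$$
The last bracket is positive, and is at most $\frac34(Q-1)M_\alpha$ because $\mu\le Q-1$. This proves the claim.

**Orders with $\alpha\varepsilon/\log d\to\infty$.** Here $2\varepsilon(1-1/\alpha)\le\log(1+\theta)\le2\varepsilon+(\log d)/\alpha$, so $\theta\sim e^{2\varepsilon}-1$.

Let $\alpha'=\lceil(\log d)/(\gamma\varepsilon)\rceil+1$ and $\varepsilon'=(1-\gamma)\varepsilon$. By (3), it suffices to estimate $S_{\alpha'}$ to $\pm\varepsilon'$. The same two inequalities for the new parameters give $\theta'=(1+O(\gamma))\theta$, with a universal constant. In particular $A'/B'=O(1/d)$. The previous case applies and uses $(1+O(\gamma))B$ copies. ∎

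#### 5.1.2 Case (b)

Use Algorithm 1 with $n=\lceil(1+\gamma)^2z^2A\rceil$. Since $\alpha\varepsilon\to0$, we have $N/n\to1$ and $\alpha\theta\le x=O(d\alpha\varepsilon)=o(d)$.

Apply (5) with $t=\theta/2$. Then $\kappa=O(B/n)\to0$, so $F\to1$. By (2) and (6),
$$\operatorname{Var}(\hat M_\alpha)\le\frac{\alpha^2M_{2\alpha-1}}n+o(\alpha^2\varepsilon^2M_\alpha^2).$$

Consider the observable $W=\frac\alpha n\sum_{a=1}^n(\rho_a^{\alpha-1}-M_\alpha)$. It commutes with all permutations, so $W$ and $\hat M_\alpha$ have a joint distribution. By (7) with $r=1$,
$$\operatorname{Cov}(\hat M_\alpha,W)=\operatorname{Var}(W)=\frac{\alpha^2}n(M_{2\alpha-1}-M_\alpha^2).$$
Since $n\varepsilon^2\to\infty$, it follows that $\operatorname{Var}(\hat M_\alpha-W)=o(\alpha^2\varepsilon^2M_\alpha^2)$.

By (2), $W/(\alpha\varepsilon M_\alpha)$ is a sum of independent centered variables of size $O(D/(n\varepsilon))=O(\varepsilon)=o(1)$. Their total variance is at most $((1+\gamma)z)^{-2}$. Moreover,
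$$\frac{\hat S-S_\alpha}\varepsilon=-\frac W{\alpha\varepsilon M_\alpha}+o_P(1).$$
By the central limit theorem, the failure probability is at most $2\Phi(-(1+\gamma)z)+o(1)$, which is eventually below $\delta$. ∎

### 5.2 Converse

#### 5.2.1 Case (a)

For a list $y$, define the vector $v(y)\in\ell^2$ by
$$v_k(y)=\frac1{\sqrt k}\sum_iy_i^k,\qquad k\ge2.$$
We use two lemmas, proved in Appendices C and D.

**Lemma 6.** *Fix lists $y,y'$ with entries in $[0,1)$. As $n,d\to\infty$ at any relative rate,*
$$d_{TV}(SW_{\rho_y},SW_{\rho_{y'}})\to2\Phi\big(\tfrac12\|v(y)-v(y')\|\big)-1.$$

**Lemma 7.** *For every $\eta\in(0,1)$, the differences $v(y)-v(y')$ of lists with entries in $[0,\eta]$ are dense in $\ell^2$.*

Let $\gamma<\min\{1/2,1-2\delta\}$ and $n=\lfloor(1-\gamma)^2B\rfloor$. Then $n\to\infty$ and $d/\sqrt n\sim\theta/(1-\gamma)$.

By Lemma 7, there are fixed lists $y,y'$ with $\|v(y)-v(y')\|\le\gamma$, such that $y_1=1-\gamma/2$ and every other entry of either list is at most $\gamma/40$. By Lemma 6, the two Schur–Weyl distributions are eventually within total variation distance $\gamma$. We show that the two entropies differ by more than $2\varepsilon$.

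The largest eigenvalue of $\rho_y$ is $(1+\xi)/d$, where $(1+\gamma/2)\theta\le\xi\le2\theta$ for large $d$. Thus
$$(1+\xi)^\alpha\ge(1+x)\Big(1+\frac{\gamma\omega}{2\alpha}\Big)^\alpha\ge(1+x)e^{\gamma\omega/4}.$$
Apply Bernoulli's inequality to the other eigenvalues and use $\alpha\theta\le x$. This gives
$$d^\alpha M_\alpha(\rho_y)\ge d-1+(1+\xi)^\alpha-\alpha\xi\ge d+x(e^{\gamma\omega/4}-2).\tag{10}$$

Let $K$ be the length of $y'$. For large $d$, the state $\rho_{y'}$ has at most $K$ eigenvalues above $1/d$, each at most $(1+\gamma\theta/16)/d$. Put $U=(1+\gamma\theta/16)^\alpha$. Clearly $U\le1+x$. We also have $U\le de^{3\gamma\omega/16}$:

- If $\theta\le2$, this follows from $\alpha\theta\le3\omega$.
- If $\theta>2$, then $1+\gamma\theta/16\le(1+\theta)/2\le d^{1/\alpha}$ by (4).

Since $Q=1+x/d$,
$$Q\,d^\alpha M_\alpha(\rho_{y'})\le\Big(1+\frac xd\Big)(d+KU)\le d+x+K(1+x)+Kxe^{3\gamma\omega/16}.\tag{11}$$
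As $x,\omega\to\infty$, the right side of (10) eventually exceeds that of (11). Hence $S_\alpha(\rho_{y'})-S_\alpha(\rho_y)>2\varepsilon$. Lemma 3 gives failure probability at least $(1-\gamma)/2>\delta$. ∎

#### 5.2.2 Case (b)

Consider spectra $(q,q',\dots,q')$ with $q'=(1-q)/(d-1)$. Fix $J$ and put
$$q_j=\frac{\alpha^{1/\alpha}}D\,e^{2(1+\gamma)j\varepsilon},\qquad0\le j\le J.$$
For $q\in[q_0,q_J]$ we have $q'\le1/d$. Since $\alpha\varepsilon\to0$, we also have $q^\alpha\sim\alpha d^{1-\alpha}$. Hence $M_\alpha\sim q^\alpha$ and $(q')^{\alpha-1}=o(q^{\alpha-1})$, and the derivative of $S_\alpha$ with respect to $\log q$ is $-1+o(1)$. Consecutive entropies therefore differ by more than $2\varepsilon$.

Let $n=\lfloor(1-\gamma)^2z^2A\rfloor$. Then $q_0\to0$ and $nq_0\sim(1-\gamma)^2z^2/\varepsilon^2\to\infty$. The means of consecutive distributions $\mathrm{Bin}(n,q_j)$ differ by $2(1-\gamma^2)z+o(1)$ standard deviations.

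These distributions have monotone likelihood ratio, so their total variation distance is attained on a half-line. By the central limit theorem it tends to $1-2\Phi(-(1-\gamma^2)z)$. Since $2\Phi(-(1-\gamma^2)z)>\delta$, Lemma 3 with large $J$ finishes the proof of Theorem 2. ∎

### 5.3 Proof of Corollary 1

For fixed $\varepsilon$ and integers $\alpha\to\infty$, we have $1+x\sim dQ$. Hence $1+\theta\sim e^{2\varepsilon}d^{1/\alpha}$, and $\theta\ge\varepsilon$ gives $\theta\sim e^{2\varepsilon}d^{1/\alpha}-1$. Also $A/B=O(1/D)$, so Theorem 2(a) applies.

For real $\alpha$ with $\alpha/\sqrt{\log d}\to\infty$, inequality (3) gives $S_\alpha-S_{\lceil\alpha\rceil}\to0$ uniformly in $\rho$. Moreover $d^{1/\alpha}\sim d^{1/\lceil\alpha\rceil}$. Apply the integral case with accuracies $\varepsilon\pm\gamma$, and let $\gamma\to0$. ∎

## A Proof of Lemma 2

By (4), $\varepsilon/\theta\le x/(d\Lambda)\le e^\Lambda/d$. Hence
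$$\frac BA=\frac{d^{1+1/\alpha}\varepsilon^2}{\theta^2}\le\frac{e^{2\Lambda}}D.$$
Since $D\ge\sqrt d$, the first claim follows. Let $B^*$ denote the second term in Theorem 1.

Suppose that $\alpha>\log d$. Then $B^*\asymp d^2/(\varepsilon+(\log d)/\alpha)^2$. Also $\Lambda/\alpha\le3/2$, so $\theta\asymp\Lambda/\alpha\lesssim\varepsilon+(\log d)/\alpha$. This gives $B^*\lesssim B$. If $B\ge A$, then $\Lambda\ge\max\{\alpha\varepsilon,\frac14\log d\}$, which gives $B\lesssim B^*$.

Suppose that $\alpha\le\log d$. From $d\varepsilon\le x\le2d\alpha\varepsilon e^{\alpha/2}$ we get $x^{1/\alpha}\asymp(d\varepsilon)^{1/\alpha}$. If $B^*\ge A$, then $d\varepsilon^2\ge1$, and so $x\ge\sqrt d$. Thus either of the conditions $B\ge A$ and $B^*\ge A$ implies $\Lambda\ge\frac14\log d\ge\alpha/4$. In that case $\theta\asymp x^{1/\alpha}$, and so $B\asymp B^*$.

In both cases $A+B\asymp A+B^*$. ∎

## B Proof of Lemma 5

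Write $Y=\operatorname{diag}(y,0,\dots,0)$ and $\tilde Y=Y-|y|I/d$, so that $\rho_y=I/d+\tilde Y/\sqrt n$. Let $U$ be a Haar-random unitary. By Schur–Weyl duality, for Hermitian $X$,
$$\mathbb E\big[(\operatorname{tr}XUXU^\dagger)^m\big]=\sum_{\lambda\vdash m}\frac{(\operatorname{tr}\Pi_\lambda X^{\otimes m})^2}{\operatorname{tr}\Pi_\lambda}=m!\sum_{\lambda\vdash m}\frac{s_\lambda(X)^2}{\prod_{\square\in\lambda}(d+c(\square))}.\tag{12}$$
The sums run over diagrams with at most $d$ rows, and $c(\square)$ is the column index minus the row index. The last equality is the hook-content formula [Mac95].

The first equality in (12), with $X=\rho_y$ and $m=n$, gives
$$\mathbb E_0L_y^2=\mathbb E\big[(d\operatorname{tr}\rho_yU\rho_yU^\dagger)^n\big]=\mathbb E\Big[\Big(1+\frac dn\operatorname{tr}\tilde YU\tilde YU^\dagger\Big)^n\Big]\le e^{-|y|^2}\,\mathbb E\,e^{d\operatorname{tr}YUYU^\dagger}.$$
The inequality holds because the base of the power is nonnegative.

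Expand the exponential and apply (12) with $X=Y$. Only diagrams with at most $K$ rows contribute, and their contents are at least $1-K$. So the last expectation is at most
$$\sum_\lambda\Big(\frac d{d-K+1}\Big)^{|\lambda|}s_\lambda(y)^2.$$
The Cauchy identity $\sum_\lambda s_\lambda(a)s_\lambda(b)=\prod_{i,j}(1-a_ib_j)^{-1}$ completes the proof. ∎

## C Proof of Lemma 6

Let $E_a$ be the normalized partial trace over copy $a$, tensored with the identity on that copy. For a cycle $c$ of fixed length $k\ge2$, define
$$P_c^\circ=\prod_{a\in c}(\mathrm{id}-E_a)P_c.$$
For $a\in c$, the operator $E_aP_c$ is $1/d$ times the operator of the cycle with $a$ deleted. Therefore $\|P_c^\circ-P_c\|=O(1/d)$. Put
$$Z_k=\frac1{\sqrt{kn^k}}\sum_{a_1,\dots,a_k\text{ distinct}}P^\circ_{(a_1\cdots a_k)}.$$
This operator is Hermitian and central in the group algebra, so it is a real function of $\lambda$. Let $G_2,G_3,\dots$ be independent standard normal variables.

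**Claim.** *Under $SW_{\rho_y}$, all mixed moments of $(Z_k)$ converge to those of $(G_k+v_k(y))$.*

*Proof of the claim.* With $\tilde Y$ as in Appendix B, we have $\|\tilde Y\|_1=O(1)$ and $\|\rho_y\|\to0$. Also $\operatorname{tr}\tilde Y^k\to\sum_iy_i^k$ for each $k\ge2$.

Expand $\operatorname{tr}(\rho_y^{\otimes n}Z_{k_1}\cdots Z_{k_r})$ and group the terms by their pattern of coinciding indices. There are finitely many patterns. Suppose that a pattern has $s_1$ copies used once, $s_2$ copies used twice, and $s_3$ copies used more often. It consists of $(1+o(1))n^{s_1+s_2+s_3}$ equal terms.

At a copy used once, the centering annihilates $I/d$, so we may replace $\rho_y$ there by $\tilde Y/\sqrt n$. Before normalization, each term is therefore $O(n^{-s_1/2})$. Since $\sum_ik_i\ge s_1+2s_2+3s_3$, patterns with $s_3>0$ vanish in the limit.

Every other pattern contributes
$$\Big(\prod_ik_i\Big)^{-1/2}\operatorname{tr}\big((\tilde Y^{\otimes s_1}\otimes\rho_y^{\otimes s_2})P_\pi\big)+o(1),$$
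where $\pi$ is the product of its $r$ cycles. The trace factors over the cycles of $\pi$. A cycle of $\pi$ that has length at least two and contains a twice-used copy gives a factor $O(\|\rho_y\|)$. So only patterns in which $\pi$ fixes every twice-used copy survive.

We show that in such a pattern each cycle is either disjoint from all the others or paired with its inverse. Number the cycles $c_1,\dots,c_r$ in the order in which they act. Suppose that $c_1$ contains a twice-used point $a$, whose second use is at time $j(a)$.

The trajectory of $a$ first moves to $b=c_1(a)$. It must return to $a$, and can do so only at time $j(a)$. Hence $b$ is also used twice, and $j(b)\le j(a)$. Going around $c_1$, we find that all its points are used again at one common time $j$, and that $c_j(c_1(a))=a$ for each of them. Thus $c_j=c_1^{-1}$. Delete this pair, or delete $c_1$ alone if it has no twice-used point, and proceed by induction.

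An isolated $k$-cycle contributes $v_k(y)$. An inverse pair of $k$-cycles arises from $k$ patterns, one for each rotation, and contributes $k/k=1$. The resulting sum is Wick's formula for the stated Gaussian moment. This proves the claim.

Let $v=v(y)$ and $e_v=\exp(\langle v,G\rangle-\|v\|^2/2)$. Lemma 5 gives
$$\limsup\mathbb E_0L_y^2\le e^{-|y|^2}\prod_{i,j}(1-y_iy_j)^{-1}=e^{\|v\|^2}=\mathbb E\,e_v^2.$$
Let $f$ be a polynomial in finitely many variables. The claim, applied to $y$ and to the empty list, gives
$$\mathbb E_0[L_yf(Z)]\to\mathbb E[e_vf(G)],\qquad\mathbb E_0f(Z)^2\to\mathbb Ef(G)^2.$$
Consequently
$$\limsup\mathbb E_0\big(L_y-f(Z)\big)^2\le\mathbb E\big(e_v-f(G)\big)^2.$$
Polynomials are dense in Gaussian $L^2$, so the right side can be made arbitrarily small. Choose $f'$ in the same way for $y'$, and let $v'=v(y')$.

By the method of moments and uniform integrability, $\mathbb E_0|f(Z)-f'(Z)|\to\mathbb E|f(G)-f'(G)|$. Therefore
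$$\tfrac12\mathbb E_0|L_y-L_{y'}|\to\tfrac12\mathbb E|e_v-e_{v'}|=2\Phi\big(\tfrac12\|v-v'\|\big)-1.\qquad∎$$

## D Proof of Lemma 7

The map $v$ is additive under concatenation of lists, so the differences form an additive group. It suffices to approximate every real multiple $c\,\mathbf e_j$ of a coordinate vector, for $j\ge2$.

The map $\varphi(s)=(s^k/\sqrt k)_{k\ge2}$ is analytic from $(-1,1)$ to $\ell^2$, and $\varphi^{(j)}(0)=(j!/\sqrt j)\,\mathbf e_j$. For $0<h\le\eta/j$, the group contains the finite difference
$$\sum_{i=0}^j(-1)^{j-i}\binom ji\varphi(ih)=\frac{j!\,h^j}{\sqrt j}\,\mathbf e_j+O(h^{j+1}).$$
Multiply it by the integer nearest to $c\sqrt j/(j!\,h^j)$. The product lies in the group and equals $c\,\mathbf e_j+O(h)$. Let $h\to0$. ∎
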